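# Exponential lower bounds for the sensitivity of a membrane with strong viscosity

Claude

*Autonomous unpublished manuscript*

**Abstract** The solution mapping of the equation of a membrane with strong viscosity $\mu$ is Lipschitz continuous in the energy norm. On a fixed bounded domain and a fixed time interval, Gronwall's inequality gives the constant $\exp(C/\mu)$. In dimensions $n\ge2$ and for small $\mu$, we prove two matching lower bounds $\exp(c/\mu)$. The first holds for the supremum of the norm of the Gâteaux derivative over any nonempty open set of $L^2$ controls, the membrane starting from rest. The second holds for the global Lipschitz constant of the unforced flow. On any nonempty open set of initial values, the unforced flow has Lipschitz constant at least $\exp(c\mu^{-n/(n+2)})$.

*Key words:* Membrane with strong viscosity; Continuous dependence; Gâteaux derivative; Parametric resonance; Transverse instability

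## 1 Introduction

Let $y$ be the height of a membrane fixed along the boundary of a bounded domain $\Omega\subset\mathbf R^n$. If the membrane has strong viscosity $\mu>0$ and is driven by a force $f$, its motion for $0<t<T$ obeys

$$y''-\operatorname{div}G(\nabla y)-\mu\Delta y'=f,\qquad G(\xi)=\frac{\xi}{\sqrt{1+|\xi|^2}}.\tag{1.1}$$

Smooth solutions of (1.1) were studied by Kobayashi, Pecher and Shibata [12]. Hwang and Nakagiri [8] constructed weak solutions and showed that they depend Lipschitz continuously on the data, with a constant independent of the size of the data. In [7] they used this estimate to prove that the state is Gâteaux differentiable in the control and to derive optimality conditions. Parameter identification is treated in [9].

The constant in [7, Theorem 2.2] depends on $\mu$ in an unspecified way. Gronwall's inequality gives a bound of order $e^{CT/\mu}$, although the energy of each unforced solution decreases for every $\mu$. One may therefore hope to replace the exponential by a power of $1/\mu$. The purpose of this paper is to show that this is impossible. For fixed $\Omega$ and $T$, for $n\ge2$ and for small $\mu$, we prove the following.

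1. Let the membrane start from rest. Every nonempty open subset of $L^2((0,T)\times\Omega)$ contains a control at which the Gâteaux derivative has norm at least $e^{c/\mu}$ (Theorem 3.2). The adjoint states of [7] can also be exponentially large, with bounded controls and targets (Theorem 3.3).
2. Let $f=0$. The Lipschitz constant of the solution mapping on $H^1_0(\Omega)\times L^2(\Omega)$ is still at least $e^{c/\mu}$. On every nonempty open subset it is at least $\exp(c\mu^{-n/(n+2)})$ (Theorem 4.2).

Here $c>0$ may depend on the open set. Slightly weaker bounds hold, along a sequence $\mu\to0$, at a generic fixed control and at generic fixed initial values. For $n=1$ we obtain the bound $e^{c/\mu}$ with forces that are small in $L^2(0,T;H^{-1}(\Omega))$ (Theorem 3.1).

We know of no earlier exponential lower bound for (1.1). The closest results concern linear equations with prescribed coefficients. Resonance caused by a time-dependent propagation speed was exploited by Colombini, De Giorgi and Spagnolo [2]. Ghisi and Gobbino [5] added a damping term $(-\Delta)^\alpha y'$. They showed that high frequencies stay bounded when $\alpha>1/2$, gave counterexamples when $\alpha<1/2$, and named space-dependent coefficients and quasilinear equations as further problems. Spatially localized parametric resonance for undamped waves is due to Colombini and Rauch [4] and Colombini, Petkov and Rauch [3]. In Section 3 we borrow from [3] the idea of approximating a resonant Dirichlet cavity by a high barrier. Here the resonance must also overcome the strong damping, and the coefficient must have the form $DG(\nabla y)$.

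The main point of the paper is the unforced case, where dissipation excludes time-periodic motions and a different mechanism is needed. We construct an exact planar solution whose slope passes through zero on one strip after another. Each strip passes through the flat position only once. At that moment it gives an impulse to transverse perturbations, and the successive impulses multiply. The construction uses a reduction of one-dimensional viscoelasticity to the heat equation, in the spirit of Andrews [1] and Pego [14].

## 2 Preliminaries

Let $\Omega$ have a smooth boundary and put $Q=(0,T)\times\Omega$. We write $B(x_0,r)$ for an open ball and $B_r=B(0,r)$. The scalar product and norm of $L^2$ in the space variable are $(\cdot,\cdot)$ and $|\cdot|_2$. We set

$$H=H_0^1(\Omega)\times L^2(\Omega),\qquad \|(y_0,y_1)\|_H^2=|\nabla y_0|_2^2+|y_1|_2^2,$$

$$W(0,T)=H^1(0,T;H^1_0(\Omega))\cap H^2(0,T;H^{-1}(\Omega)),\qquad \|y\|_E=\max_{0\le t\le T}\|(y(t),y'(t))\|_H .$$

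The norm of $W(0,T)$ dominates $\|\cdot\|_E$ up to a constant. The matrix

$$DG(\xi)=(1+|\xi|^2)^{-1/2}I-(1+|\xi|^2)^{-3/2}\,\xi\otimes\xi\tag{2.1}$$

satisfies $0\le DG\le I$, $DG(0)=I$, and $DG(\xi)\to0$ as $|\xi|\to\infty$. The second derivatives of $G$ are bounded. We use the following results of [7, 8].

**Theorem 2.1** *For $(y_0,y_1)\in H$ and $f\in L^2(0,T;H^{-1}(\Omega))$, equation (1.1) has a unique weak solution $y\in W(0,T)$ with $(y(0),y'(0))=(y_0,y_1)$. Let $y_\mu(u)$ be the solution with zero initial values and $f=u\in L^2(Q)$. Then $y_\mu:L^2(Q)\to W(0,T)$ is Gâteaux differentiable, and $z=Dy_\mu(u)h$ is the unique weak solution with zero initial values of*

$$z''-\mu\Delta z'-\operatorname{div}(A\nabla z)=h,\tag{2.2}$$

*where $A=DG(\nabla y_\mu(u))$.*

Let $S_\mu p$ denote the solution with $f=0$ and initial values $p\in H$. We shall estimate

$$K_\mu(u)=\sup_{h\ne0}\frac{\|Dy_\mu(u)h\|_E}{\|h\|_{L^2(Q)}},\qquad L_\mu(p)=\sup_{q\ne p}\frac{\|S_\mu p-S_\mu q\|_E}{\|p-q\|_H}.$$

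The difference of two solutions of (1.1) also satisfies (2.2), where $A$ is an average of $DG$ and $h$ is the difference of the forces. Whenever $A$ is symmetric and $0\le A\le I$, the function $e=|z'|_2^2+\frac12|\nabla z|_2^2$ satisfies

$$e'=-2\mu|\nabla z'|_2^2+((I-2A)\nabla z,\nabla z')+2\langle h,z'\rangle\le\frac{e}{2\mu}+\frac1\mu\|h\|_{H^{-1}}^2 .\tag{2.3}$$

Hence we have the upper bounds

$$K_\mu(u)\le C_\Omega\,\mu^{-1/2}e^{T/4\mu},\qquad L_\mu(p)\le\sqrt2\,e^{T/4\mu}.\tag{2.4}$$

Both $K_\mu$ and $L_\mu$ are lower semicontinuous. For $L_\mu$ this follows from the continuity of $S_\mu$. For $K_\mu$, let $u_k\to u$, let $A_k$ and $A$ be the corresponding coefficients, and put $z=Dy_\mu(u)h$. Then $Dy_\mu(u_k)h-z$ solves (2.2) with coefficient $A_k$ and force $\operatorname{div}((A_k-A)\nabla z)$. It tends to zero by (2.3) and dominated convergence.

For $\Lambda>0$ we introduce the normalized equation

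$$\mathcal N(Y):=Y''-\Delta Y'-\Lambda\operatorname{div}G(\nabla Y)=F.\tag{2.5}$$

It is transformed into (1.1) by

$$y(t,x)=\ell\,Y\Big(\frac t{\Lambda\mu},\frac{x-x_0}\ell\Big),\qquad f(t,x)=\frac1{\Lambda\ell}F\Big(\frac t{\Lambda\mu},\frac{x-x_0}\ell\Big),\qquad \ell=\sqrt\Lambda\,\mu.\tag{2.6}$$

At corresponding points, $\nabla y=\nabla Y$ and $y'=\Lambda^{-1/2}Y'$. Thus (2.6) multiplies energy norms by $\mu^{n/2}$, up to factors depending only on $\Lambda$ and $n$.

The next lemma will serve to localize solutions. Put $|\phi|_*^2=\int e^{-|x|}|\phi|^2dx$.

**Lemma 2.1** *Let $z$ be a weak solution, with Dirichlet condition on a bounded domain, of*
$$z''-\Delta z'-\operatorname{div}(A\nabla z)=F_0+\operatorname{div}F_1,\qquad |A|\le\Lambda .$$
*There is $\kappa\ge1$, depending only on $\Lambda$, such that $e_*=|z'|_*^2+|\nabla z|_*^2$ satisfies*

$$e_*(t)\le e^{\kappa(t-t_0)}\Big(e_*(t_0)+\kappa\int_{t_0}^t(|F_0|_*^2+|F_1|_*^2)\,dr\Big),\qquad t\ge t_0.$$

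*Proof.* Test the equation with $e^{-|x|}z'$ and use $|\nabla e^{-|x|}|\le e^{-|x|}$. Add the inequality $\frac12\frac d{dt}|\nabla z|_*^2\le|\nabla z|_*|\nabla z'|_*$. After the terms containing $\nabla z'$ are absorbed by the dissipation $|\nabla z'|_*^2$, we obtain $e_*'\le\kappa(e_*+|F_0|_*^2+|F_1|_*^2)$. Gronwall's inequality gives the claim. ∎

We also need three classical facts.

- **(F1)** Suppose that a bounded operator between Hilbert spaces maps no weakly null sequence of unit vectors to a strongly null sequence. Then it has closed range and finite-dimensional kernel. The index is locally constant on the set of such operators [11, Chapter IV, §5].
- **(F2)** A holomorphic family of Fredholm operators on a connected open subset of $\mathbf C$ that is invertible at one point is invertible outside a discrete set [6, Chapter XI].
- **(F3)** An integral operator on $C[0,1]$ with a continuous, strictly positive kernel has a positive eigenvalue [10].

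The two perturbation arguments below are variants of the operator Rouché theorem of Gohberg and Sigal (see [6, Chapter XI]). We prove them directly.

## 3 Sensitivity with respect to controls

We first look for growing solutions of linear equations with time-periodic coefficients. These solutions are complex valued. Let $\lambda$ be the first Dirichlet eigenvalue of $B_1$, and put $\tau=1/\lambda$ and $\mathbf T=\mathbf R/\tau\mathbf Z$. We write $\|\cdot\|_O$ for the norm of $L^2(\mathbf T\times O)$.

We call a pair $(A,D)$ *admissible* if $D$ is either $B_1$ or an open set containing $B_2$, and $A$ is a real symmetric measurable matrix on $\mathbf T\times\mathbf R^n$ such that, for some $M,\Lambda>0$,

$$0\le A\le MI\quad(x\in B_1),\qquad A=\Lambda I\quad(x\notin B_1).\tag{3.1}$$

Give $V=H_0^1(D)$ the full $H^1$ norm, and set

$$\mathcal W(D)=H^1(\mathbf T;V)\cap H^2(\mathbf T;V'),\qquad \mathcal F(D)=L^2(\mathbf T;V').$$

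Extension by zero embeds $\mathcal W(D)$ in $\mathcal V=H^1(\mathbf T;H^1(\mathbf R^n))$. For $\operatorname{Re}s>0$ define $\mathcal L(s):\mathcal W(D)\to\mathcal F(D)$ by

$$\mathcal L(s)\zeta=(\partial_t+s)^2\zeta-\Delta(\partial_t+s)\zeta-\operatorname{div}(A\nabla\zeta).$$

We call $s$ an *exponent* of $(A,D)$ if $\operatorname{Re}s>0$ and $\mathcal L(s)\zeta=0$ for some $\zeta\ne0$. Then $e^{st}\zeta$ solves (2.2) with $\mu=1$ and $h=0$. Solving for $\zeta''$ gives

$$\|\zeta\|_{\mathcal W(D)}\le C\big(\|\zeta\|_{\mathcal V}+\|\mathcal L(s)\zeta\|_{\mathcal F(D)}\big),\tag{3.2}$$

where $C$ depends only on $M$, $\Lambda$ and a bound for $|s|$.

**Lemma 3.1** *Let $(A_j,D_j)$ be admissible pairs with a common $M$. Assume that the $\Lambda_j$ are all equal or tend to infinity, and that the $D_j$ all equal $B_1$ or all contain $B_2$. Let $s_j\to s$ with $\operatorname{Re}s>0$. Let $\zeta_j\in\mathcal W(D_j)$ be bounded in $\mathcal V$, and let $F_j=\mathcal L_j(s_j)\zeta_j$ be bounded in $\mathcal F(D_j)$. Then:*

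(i) *$\Lambda_j\|\nabla\zeta_j\|^2_{\mathbf R^n\setminus B_1}$ is bounded;*

(ii) *if $\|F_j\|_{\mathcal F(D_j)}\to0$ and $\zeta_j\to0$ weakly in $\mathcal V$, then $\zeta_j\to0$ strongly in $\mathcal V$.*

*Proof.* Put $v_j=(\partial_t+s_j)\zeta_j$ and $\sigma_j=\operatorname{Re}s_j$. By Fourier series in $t$, the norm of $v_j$ in $L^2(\mathbf T;H^1)$ is uniformly equivalent to $\|\zeta_j\|_{\mathcal V}$. By periodicity, for every bounded weight $\eta=\eta(x)\ge0$,

$$\operatorname{Re}\iint\eta\,\nabla v_j\cdot\nabla\bar\zeta_j=\sigma_j\iint\eta\,|\nabla\zeta_j|^2.\tag{3.3}$$

Testing the equation with $v_j$ therefore gives

$$\sigma_j\|v_j\|_{\mathbf R^n}^2+\|\nabla v_j\|_{\mathbf R^n}^2+\sigma_j\Lambda_j\|\nabla\zeta_j\|_{\mathbf R^n\setminus B_1}^2\le M\|\nabla\zeta_j\|_{B_1}\|\nabla v_j\|_{B_1}+\|F_j\|_{\mathcal F(D_j)}\|v_j\|_{L^2(\mathbf T;H^1)}.\tag{3.4}$$

This proves (i), and reduces (ii) to showing that $\|\nabla\zeta_j\|_{B_1}\to0$.

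Under the hypotheses of (ii), Rellich's theorem gives $\|\zeta_j\|_{B_2}\to0$. We choose test functions as follows.

- If $\Lambda_j$ is constant and $D_j\supset B_2$, take $O=B_2$ and $\psi_j=\eta\zeta_j$, where $0\le\eta\in C_c^\infty(B_2)$ equals $1$ on $B_1$.
- Otherwise take $O=B_1$, $\eta=1$ and $\psi_j=\zeta_j-\mathcal E\zeta_j$, where $\mathcal E:H^1(B_2\setminus\overline{B_1})\to H^1(B_2)$ is a bounded linear extension operator. Here $\mathcal E\zeta_j\to0$ in $L^2(\mathbf T;H^1(B_2))$, by (i) if $\Lambda_j\to\infty$ and trivially if $D_j=B_1$.

In both cases $\psi_j$ is bounded in $H^1(\mathbf T;H_0^1(O))$, $\|\nabla\psi_j-\eta\nabla\zeta_j\|_O\to0$, and $A_j$ is uniformly bounded on $O$. By the equation, $\partial_tv_j$ is bounded in $L^2(\mathbf T;H^{-1}(O))$. The Aubin–Lions lemma then gives $\|v_j\|_O\to0$. Testing with $\psi_j$ and moving $\partial_t$ from $v_j$ to $\psi_j$, we obtain

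$$\iint_{\mathbf T\times O}\eta\,(\nabla v_j+A_j\nabla\zeta_j)\cdot\nabla\bar\zeta_j\to0 .$$

By (3.3) and $A_j\ge0$, the real part is at least $\sigma_j\|\nabla\zeta_j\|^2_{B_1}$. This proves (ii). ∎

**Lemma 3.2** *For an admissible pair, $\mathcal L(s)$ is Fredholm of index zero for $\operatorname{Re}s>0$, and the exponents form a discrete subset of this half-plane.*

*Proof.* By Lemma 3.1(ii) and (3.2), fact (F1) applies to $\mathcal L(s)$. It also applies when $A$ is replaced in $B_1$ by $\theta A$ with $0\le\theta\le1$. For $\theta=0$ the Fourier modes decouple. With $s_m=s+2\pi im/\tau$ and $v_m=s_m\zeta_m$, the equation becomes

$$s_mv_m-\Delta v_m-s_m^{-1}\Lambda\operatorname{div}(1_{\mathbf R^n\setminus B_1}\nabla v_m)=F_m .$$

Since $\operatorname{Re}s_m^{-1}>0$, these problems are coercive on $V$ uniformly in $m$. The operator with $\theta=0$ is thus invertible, and the index is zero.

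If $\operatorname{Re}s>M$, then (3.4) and $\|\nabla\zeta\|_{B_1}\le\|\nabla v\|_{B_1}/\operatorname{Re}s$ show that $\mathcal L(s)$ is injective. Now apply (F2). ∎

We start from a classical piecewise constant Hill equation. Put $\omega=3\pi\lambda/4$ and define $\beta$ on $\mathbf T$ by

$$\lambda\beta(t)-\frac{\lambda^2}4=\begin{cases}\omega^2,&0\le t<2\tau/3,\\ 4\omega^2,&2\tau/3\le t<\tau.\end{cases}$$

The solution of $q''+(\lambda\beta-\lambda^2/4)q=0$ with $(q,q')(0)=(0,\omega)$ takes the values $(1,0)$ at $2\tau/3$ and $(0,-2\omega)$ at $\tau$. Hence $q(t+\tau)=-2q(t)$. If $\phi_1$ is the first eigenfunction of $B_1$, then $e^{-\lambda t/2}q(t)\phi_1(x)$ solves $z''-\Delta z'-\beta\Delta z=0$. Consequently,

$$\lambda\big(\log2-\tfrac12+i\pi\big)\ \text{ is an exponent of }(\beta I,B_1).\tag{3.5}$$

Let $A^\Lambda$ be the coefficient equal to $\beta I$ in $B_1$ and to $\Lambda I$ outside.

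**Lemma 3.3** *Consider one of the following two situations.*

(a) *$(A_j,D_j)=(A^j,\mathbf R^n)$ and $(A,D)=(\beta I,B_1)$.*

(b) *$(A,D)=(A^\Lambda,\mathbf R^n)$, $D_j\supset B_j$, and the $A_j$ satisfy (3.1) with $M=\Lambda$ fixed. Moreover $\|A_j-\beta_jI\|_{B_1}\to0$, where $\beta_j\to\beta$ weakly star in $L^\infty(\mathbf T)$.*

*If $s_0$ is an exponent of $(A,D)$, then every neighbourhood of $s_0$ contains an exponent of $(A_j,D_j)$ for all large $j$.*

*Proof.* We first check that one can pass to weak limits. Let $F\in L^2(\mathbf T\times D)$, extended by zero. Suppose that $s_j\to s$ with $\operatorname{Re}s>0$, that $\zeta_j\to\zeta$ weakly in $\mathcal V$, and that $\|\mathcal L_j(s_j)\zeta_j-F\|_{\mathcal F(D_j)}\to0$. We claim that

$$\zeta\in\mathcal W(D),\qquad \mathcal L(s)\zeta=F.\tag{3.6}$$

In case (a), Lemma 3.1(i) gives $\nabla\zeta=0$ outside $B_1$. Since $\zeta$ is square integrable, it vanishes there. Test functions supported in $B_1$ then give (3.6).

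In case (b), take $\phi\in C_c^\infty(\mathbf T\times\mathbf R^n)$. The functions $t\mapsto\int_{B_1}\nabla\zeta_j\cdot\nabla\phi\,dx$ converge weakly in $H^1(\mathbf T)$, hence uniformly. Their integrals against $\beta_j$ therefore converge to the expected limit. The contribution of $A_j-\beta_jI$ in $B_1$ tends to zero, and (3.6) follows.

Now let $U\subset\{\operatorname{Re}s>0\}$ be a small closed disc about $s_0$ with no exponent of $(A,D)$ on $\partial U$. Suppose that, along a subsequence, $\mathcal L_j(s)$ is invertible for all $s\in U$. The range of $\mathcal L(s_0)$ is a proper closed subspace, so it misses some $F\in L^2(\mathbf T\times D)$. The function $\zeta_j(s)=\mathcal L_j(s)^{-1}F$ is holomorphic. Hence $m_j=\max_U\|\zeta_j(s)\|_{\mathcal V}$ is attained at some $s_j\in\partial U$.

If $m_j$ has a bounded subsequence, a weak limit of $\zeta_j(s_0)$ solves $\mathcal L(s_0)\zeta=F$, which is impossible. If $m_j\to\infty$, a subsequence of the unit vectors $\zeta_j(s_j)/m_j$ converges weakly to an element of $\ker\mathcal L(s)$ with $s\in\partial U$. This element is zero, contrary to Lemma 3.1(ii). ∎

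**Proposition 3.1** *There are constants $\Lambda,\sigma,R_0,C>0$ and a smooth function $Y$ on $\mathbf T\times\mathbf R^n$, depending only on $n$, with the following properties. The function $Y$ is odd in $x_1$, and it vanishes for $|x|\ge1$ and for $t$ near $0$. For every open set $D\supset B_{R_0}$, the pair $(\Lambda DG(\nabla Y),D)$ has an exponent $s$ and a nonzero $\zeta\in\ker\mathcal L(s)$ such that*

$$\operatorname{Re}s\ge\sigma,\qquad |s|\le C,\qquad \max_t\big(\|\zeta(t)\|_{H^1}+|\zeta'(t)|_2\big)\le C\|\zeta\|_D.\tag{3.7}$$

*Proof.* By (3.5) and Lemma 3.3(a), we can fix $\Lambda>\max\beta$ such that $(A^\Lambda,\mathbf R^n)$ has an exponent $s_1$. Put $\sigma=\frac12\operatorname{Re}s_1$.

Divide $[0,\tau]$ into $3j$ equal intervals. In each of them choose a closed subinterval of relative length $\beta/\Lambda$, and let $J_j$ be the union of these subintervals. Then $\beta_j=\Lambda1_{J_j}\to\beta$ weakly star. Choose $\theta_j\in C^\infty(\mathbf T)$ with zero set $J_j$, and put

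$$Y_j=k_j\,\theta_j(t)\,\psi(x),\qquad \psi(x)=x_1e^{-1/(1-|x|^2)}\,1_{B_1}(x).$$

Since $\nabla\psi\ne0$ a.e. in $B_1$, (2.1) and dominated convergence allow us to take $k_j$ so large that $A_j=\Lambda DG(\nabla Y_j)$ satisfies $\|A_j-\beta_jI\|_{B_1}\le1/j$.

There is $j\ge2$ such that $(A_j,D)$ has an exponent in $\{|s-s_1|\le\sigma\}$ for every open $D\supset B_j$. Otherwise a sequence of exceptional sets $D_j$ would contradict Lemma 3.3(b). Take $R_0=j$, and let $Y$ be a time translate of $Y_j$ that vanishes near $t=0$.

For the corresponding kernel elements, $\|\zeta\|_{\mathcal V}\le C\|\zeta\|_D$ uniformly in $D$. Indeed, a sequence with $\|\zeta\|_{\mathcal V}=1$ and $\|\zeta\|_D\to0$ would contradict Lemma 3.1(ii). Now (3.7) follows from (3.2) and the embedding of $\mathcal W(D)$ in $C(\mathbf T;V)\cap C^1(\mathbf T;L^2)$, whose norm is bounded independently of $D$. ∎

**Theorem 3.1** *Let $n\ge1$. There are $c,C>0$, depending only on $n$, with the following property. If $B(x_0,\rho)\subset\Omega$ and $C\mu\le\min\{T,\rho\}$, then there is a smooth control $u_\mu$ such that*

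$$\|u_\mu\|^2_{L^2(Q)}\le CT\mu^{n-2},\qquad \|u_\mu\|^2_{L^2(0,T;H^{-1}(\Omega))}\le CT\mu^n,\tag{3.8}$$

$$K_\mu(u_\mu)\ge c\,\mu^{1/2}e^{cT/\mu}.\tag{3.9}$$

*The control and its state are supported in $|x-x_0|\le C\mu$. The slope and velocity of the state are bounded by $C$.*

*Proof.* Put $\check Y(t,x)=Y(-t,x)$ and $F=\mathcal N(\check Y)$, and let $u_\mu$ be the force obtained from $F$ by (2.6). By uniqueness, $y_\mu(u_\mu)$ is the function obtained from $\check Y$ by (2.6). The function $F$ is smooth, periodic and supported in $\overline{B_1}$. Since $\check Y$ is odd in $x_1$, $F$ is also the divergence of a bounded field supported in $\overline{B_1}$. These facts give (3.8) and the last two assertions.

Let $D=(\Omega-x_0)/\ell$ and $T'=T/(\Lambda\mu)$. If $C$ is large, then $D\supset B_{R_0}$ and $T'\ge\tau$. Take $s$ and $\zeta$ from Proposition 3.1, and put $\check A=\Lambda DG(\nabla\check Y)$. The function $p(t)=e^{-st}\zeta(-t)$ solves the adjoint equation

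$$p''+\Delta p'-\operatorname{div}(\check A\nabla p)=0 .$$

Let $Z$ solve $Z''-\Delta Z'-\operatorname{div}(\check A\nabla Z)=h$ with zero initial values, where $h=\bar p\,1_{(0,\tau)}(t)$. The two equations give

$$\frac d{dt}\int_D(Z'p-Zp'+\nabla Z\cdot\nabla p)\,dx=\int_Dhp\,dx .$$

We integrate over $(0,T')$ and use (3.7), together with $\|\zeta\|_D\le C\|h\|_{L^2}$ and $|Z(T')|_2\le T'\max_t|Z'|_2$. This yields

$$\|h\|_{L^2}^2\le C(1+T')\,e^{-\sigma T'}\,\|h\|_{L^2}\,\|Z\|_E .$$

Thus $\|Z\|_E\ge ce^{\sigma T'/2}\|h\|_{L^2}$. The equation for $Z$ has real coefficients, so the same lower bound is attained with $h$ replaced by its real or its imaginary part. Up to constants, (2.6) multiplies $\|Z\|_E$ by $\mu^{n/2}$ and $\|h\|_{L^2}$ by $\mu^{(n-1)/2}$. This proves (3.9). ∎

**Remark 3.1** For fixed $\Omega$ and $T$, the force $u_\mu$ tends to zero in $L^2(0,T;H^{-1}(\Omega))$. Hence, in every dimension, the constant of [7, Theorem 2.2] is exponentially large in $1/\mu$, even for data in an arbitrarily small neighbourhood of zero. For fixed small $\mu$, (3.9) shows that the constant also grows exponentially with $T$.

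### 3.1 Case of open sets of controls and generic controls

Recall that a set is *residual* if it contains a countable intersection of dense open sets.

**Theorem 3.2** *Let $n\ge2$, and fix $\Omega$ and $T$.*

(i) *For every nonempty open set $\mathcal O\subset L^2(Q)$,*

$$0<\liminf_{\mu\to0}\ \mu\log\sup_{\mathcal O}K_\mu\le\limsup_{\mu\to0}\ \mu\log\sup_{\mathcal O}K_\mu\le\frac T4 .$$

(ii) *Let $\varepsilon(\mu)>0$ tend to zero as $\mu\to0$. For every $u$ in a residual subset of $L^2(Q)$, there are arbitrarily small $\mu$ with $K_\mu(u)>e^{\varepsilon(\mu)/\mu}$.*

*Proof.* Let $u\in L^2(Q)$, let $\mu\le1$ be small, and let $C\mu\le T_0\le T$. Define $\tilde u=u_\mu$ on $(0,T_0)$ and $\tilde u=u$ on $(T_0,T)$. The state up to time $T_0$ depends only on the control up to that time. Theorem 3.1 on $(0,T_0)$ therefore gives

$$\|\tilde u-u\|_{L^2(Q)}\le\|u\|_{L^2((0,T_0)\times\Omega)}+(CT_0)^{1/2},\qquad K_\mu(\tilde u)\ge c\mu^{1/2}e^{cT_0/\mu}.\tag{3.10}$$

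For (i), take $u\in\mathcal O$ and a small fixed $T_0$, and use (2.4) for the upper bound.

For (ii), we may assume $\varepsilon(\mu)\ge\mu^{1/2}$. The sets $\bigcup_{\mu<1/k}\{K_\mu>e^{\varepsilon(\mu)/\mu}\}$ are open by lower semicontinuity. They are dense by (3.10) with $T_0=2\varepsilon(\mu)/c$. Their intersection over $k$ is the required set. ∎

### 3.2 Case of distributed, terminal and velocity observations

The observations in [7] are $\mathcal Cy=(y,y(T))\in L^2(Q)\times L^2(\Omega)$ and $\mathcal Cy=y'\in L^2(Q)$. For a control $u$, not necessarily optimal, and a target $z_d$, the adjoint state $p$ of [7, (3.37), (3.42)] is characterized, up to sign, by

$$\int_Qph\,dxdt=\big(\mathcal Cy_\mu(u)-z_d,\ \mathcal C\,Dy_\mu(u)h\big)\qquad\text{for all }h\in L^2(Q).\tag{3.11}$$

The scalar product on the right is that of the observation space.

**Theorem 3.3** *Fix $\Omega$, $T$ and either observation. For all small $\mu$ there is a target $z_d$ of norm at most $2$ such that the adjoint state at $u_\mu$ satisfies $\|p\|_{L^2(Q)}\ge e^{cT/2\mu}$, with $c$ as in Theorem 3.1.*

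*Proof.* In this proof $\mu\le1$, unmarked norms are $L^2$ norms, and constants depend on $\Omega$ and $T$. Let $z=Dy_\mu(u_\mu)h$. Testing (2.2) with $z$ gives

$$(z'(t),z(t))+\tfrac\mu2|\nabla z(t)|_2^2\le\|z'\|^2+\|h\|\|z\|.$$

Integrating in $t$ and using $\|z\|\le T\|z'\|$, we get $\|\nabla z\|\le C\mu^{-1/2}(\|z'\|+\|h\|)$. Testing with $z'$ gives $\mu\|\nabla z'\|\le\|\nabla z\|+C\|h\|$. Together with the equation, these bounds imply

$$\|z\|_{W(0,T)}\le C\mu^{-3/2}(\|z'\|+\|h\|).$$

The embedding $W(0,T)\subset H^{3/2}(0,T;L^2(\Omega))$ (see [13, Chapter 1]) yields $\|z'\|\le C\|z\|^{1/3}\|z\|_{W(0,T)}^{2/3}$. By Young's inequality and $\|z\|\le C\|\mathcal Cz\|$,

$$\|z\|_E\le C\mu^{-9/2}(\|\mathcal Cz\|+\|h\|).$$

By (3.9), for small $\mu$ there is thus $h\neq0$ with $\|\mathcal Cz\|\ge e^{cT/2\mu}\|h\|$. Take $z_d=\mathcal Cy_\mu(u_\mu)-\mathcal Cz/\|\mathcal Cz\|$. Since $\|\mathcal Cy_\mu(u_\mu)\|\le C\mu^{n/2}$, we have $\|z_d\|\le2$, and (3.11) gives the assertion. ∎

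## 4 Sensitivity with respect to initial values

From now on $f=0$ and $n\ge2$. We construct a planar solution of $\mathcal N(Y)=0$ on $\mathbf R\times\mathbf R^n$, show that it is linearly unstable, and transfer the instability to $\Omega$.

### 4.1 A pulsating planar solution

In Lemmas 4.1 and 4.2, $x$ is a real variable. Let $[x]$ be its integer part and $I_j=[j,j+1)$. Let $\Gamma_t(x)=(4\pi t)^{-1/2}e^{-x^2/4t}$ for $t>0$, and $\Gamma_t=0$ for $t\le0$. We call a function *pulsating* if $\phi(t+1,x+1)=\phi(t,x)$. For $\delta>0$ put $g(w)=w/\sqrt{\delta^2+w^2}$. Then

$$\int_{\mathbf R}g'=2,\qquad |w|\,g'(w)\le1,\qquad |w\,g''(w)|\le3g'(w).\tag{4.1}$$

**Lemma 4.1** *There is an absolute constant $C_0$ with the following property. For $0<\epsilon\le1/(2C_0)$ and every $\delta>0$, there is a pulsating function $v$ with $\|v-1\|_{L^\infty(\mathbf R^2)}\le C_0\epsilon$ such that*

$$w(t,x)=\int_{[x]}^tv(r,x)\,dr\tag{4.2}$$

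*satisfies $w_{tt}-w_{xxt}=\epsilon\,g(w)_{xx}$ in $\mathcal D'(\mathbf R^2)$.*

*Proof.* We first show that

$$\sum_{j\in\mathbf Z}(\Gamma_{t-j}*1_{I_j})(x)\le1+2e\qquad\text{for all }t,x.\tag{4.3}$$

Put $\xi=x-t$ and $r=t-j$. The $j$-th term is $\int_0^1\Gamma_r(\xi+r-\theta)\,d\theta$. The single term with $0<r\le1$ is at most $1$. For $r>1$ and $r'\in[r,r+1]$ we have $(\xi+r')^2\le2(\xi+r-\theta)^2+8$, and therefore

$$\Gamma_r(\xi+r-\theta)\le2e\,\Gamma_{2r'}(\xi+r').$$

Since $\int_0^\infty\Gamma_{2r'}(\xi+r')\,dr'=\min\{1,e^{-\xi/2}\}$, summation gives (4.3).

Let $\mathcal HF(t)=\int_{-\infty}^t\Gamma_{t-r}*F(r)\,dr$. By (4.1) and (4.3),

$$\mathcal H\big[g'(t-[x])\big](t,x)=\int_{\mathbf R} g'(r)\sum_j(\Gamma_{t-r-j}*1_{I_j})(x)\,dr\le2+4e,\tag{4.4}$$

uniformly in $\delta$. On the set of real pulsating $v$ with $\|v-1\|_\infty\le\frac12$, define

$$\Phi(v)=1-\epsilon g(w)+\epsilon\,\mathcal H[g'(w)v],$$

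with $w$ given by (4.2). The functions $w$ and $\Phi(v)$ are pulsating.

Write $w=rm$, where $r=t-[x]$ and $m\in[\frac12,\frac32]$ is an average of $v$. Then

$$g'(rm)\le8g'(r),\qquad |\partial_m\,g'(rm)|\le48g'(r),\qquad |\partial_m\,g(rm)|\le2.\tag{4.5}$$

By (4.4) and (4.5), there is an absolute constant $C_0$ such that

$$\|\Phi(v)-1\|_\infty\le C_0\epsilon,\qquad \|\Phi(v_1)-\Phi(v_2)\|_\infty\le C_0\epsilon\|v_1-v_2\|_\infty.$$

Hence $\Phi$ has a fixed point $v$. For this $v$, the total stress $\Sigma=v+\epsilon g(w)$ equals $1+\epsilon\mathcal H[\partial_tg(w)]$. Thus $\Sigma_t-\Sigma_{xx}=\epsilon\,\partial_tg(w)$, that is, $w_{tt}=\Sigma_{xx}$. ∎

We now integrate in $x$. Fix $\varphi\in C_c^\infty(0,1)$ with integral $1$. Let $d$ solve $d''=-\int\Sigma\varphi'\,dx$ with $d(0)=d'(0)=0$. Let $\bar y(t,\cdot)$ be the primitive of $w(t,\cdot)$ with $\int\bar y\varphi\,dx=d(t)$. The distribution $\bar y_{tt}-\Sigma_x$ is independent of $x$ and has zero integral against $\varphi$, so it vanishes. Therefore

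$$Y(t,x_1,\dots,x_n)=\delta^{-1}\bar y(t,x_1)\quad\text{solves}\quad\mathcal N(Y)=0\quad\text{with }\Lambda=\epsilon/\delta .$$

Since $v$ and $\Sigma$ are bounded, $\nabla Y'$ is bounded, and on $\mathbf R\times\mathbf R^n$ we have

$$|Y|\le C(1+|t|+|x|)^2,\qquad |Y'|+|\nabla Y|\le C(1+|t|+|x|),\tag{4.6}$$

with $C$ depending on $\delta$.

### 4.2 Transverse instability

By (2.1), $\Lambda DG(\nabla Y)=\operatorname{diag}(a,b,\dots,b)$, where

$$a=\epsilon g'(w),\qquad b=\frac{\epsilon}{\sqrt{\delta^2+w^2}} .$$

Hence $\zeta(t,x_1)\cos x_2$ solves the linearization of (2.5) at $Y$ if

$$\zeta_{tt}-\zeta_{xxt}+\zeta_t=(a\zeta_x)_x-b\zeta.\tag{4.7}$$

On $I_j$ the slope $w$ vanishes at time $j$. Near that time, the integral of $a$ in $t$ is $O(\epsilon)$, whereas that of $b$ is about $2\epsilon\log(1/\delta)$. We keep the latter quantity fixed and let $\epsilon\to0$.

**Lemma 4.2** *There are $\epsilon,\delta>0$, a number $s$ with $\sigma=\operatorname{Re}s>0$, and a continuous pulsating function $\phi\not\equiv0$ such that $\zeta=e^{st}\phi$ solves (4.7) and*

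$$|\zeta|+|\zeta_t|+|\zeta_x|\le Ce^{\sigma t},\qquad \zeta_{tx}\in L^2_{\rm loc}(\mathbf R^2).\tag{4.8}$$

*Proof. Step 1: an integral equation.* The forward fundamental solution of the left side of (4.7) is $k_t=\int_0^te^{-r}\Gamma_r\,dr$ for $t>0$, with $k_t=0$ for $t\le0$. For $t>0$ it is continuous in $x$ and satisfies $0<k_t\le\frac12$. Moreover $\partial_x^2k_t$ equals $k_t+e^{-t}\Gamma_t$ minus the Dirac mass at $0$. Let $\|\cdot\|_1$ denote the total variation norm in $x$. For all real $t,t'$ we obtain

$$\|\partial_x^ik_t\|_1\le3\quad(i=0,1,2),\qquad \|k_t-k_{t'}\|_1\le|t-t'|,\qquad \|\partial_x(k_t-k_{t'})\|_1\le2|t-t'|^{1/2}.\tag{4.9}$$

Put $k^s_t=e^{-st}k_t$. For $s$ in a compact subset of $\{\operatorname{Re}s>0\}$ and $|t-t'|\le1$, the kernels $k_t^s$ satisfy (4.9) with an additional factor $Ce^{-c|t|}$. All the estimates in Steps 1–3 are uniform on such compact sets.

Let $X$ be the Banach space of continuous complex pulsating functions with finite norm

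$$\|\phi\|_X=\|\phi\|_\infty+\|\phi_x\|_\infty+\sup_{x,\ t\ne t'}\frac{|\phi(t,x)-\phi(t',x)|}{|t-t'|^{1/2}} .$$

For pulsating $F$ put

$$[\![F]\!]=\int_0^1\|F(t)\|_{L^\infty(\mathbf R)}\,dt,\qquad \mathcal K_iF(t)=\int_{\mathbf R}\partial_x^ik^s_{t-r}*F(r)\,dr .$$

By (4.9),

$$\|\mathcal K_0F\|_X+\|\mathcal K_1F\|_X\le C[\![F]\!].\tag{4.10}$$

The operators

$$\mathcal M_\epsilon(s)\phi=\phi-\mathcal K_1(a\phi_x)+\mathcal K_0(b\phi)$$

are thus bounded on $X$ and holomorphic in $\operatorname{Re}s>0$. If $\mathcal M_\epsilon(s)\phi=0$, then $e^{st}\phi$ solves (4.7).

*Step 2: the impulsive problem.* For $|r|\le1$ define

$$\mathcal T_r(s)\phi(t)=\sum_{j\in\mathbf Z}k^s_{t-j-r}*\big(1_{I_j}\phi(j+r)\big).$$

Since $\phi$ is pulsating, $\mathcal T_0(s)=\mathcal P_s\mathcal R$, where $\mathcal R\phi=\phi(0,\cdot)|_{[0,1]}$ and

$$\mathcal P_s\psi(t,x)=\sum_j\int_0^1k^s_{t-j}(x-j-x')\psi(x')\,dx' .$$

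The operator $\mathcal P_s:C[0,1]\to X$ is bounded by (4.9), and $\mathcal R:X\to C[0,1]$ is compact by the Arzelà–Ascoli theorem. The operator $\mathcal R\mathcal P_s$ on $C[0,1]$ has the continuous kernel

$$\sum_{j\ge1}e^{-sj}\,k_j(x+j-x'),\qquad 0\le x,x'\le1.$$

Take $s_0=\sigma_0+i\pi$ with $\sigma_0>0$ large. Since $\min_{[0,2]}k_1>0$ and $k_j\le\frac12$, the first term dominates and the kernel is strictly negative. By (F3), $\mathcal R\mathcal P_{s_0}$ has a negative eigenvalue, which we write as $-1/\gamma$. This fixes $\gamma>0$.

The operator $\mathcal M_0(s)=I+\gamma\mathcal T_0(s)$ is a compact perturbation of the identity. It is invertible exactly when $I+\gamma\mathcal R\mathcal P_s$ is. Thus it is not injective at $s_0$, and it is invertible for large $\operatorname{Re}s$.

*Step 3: convergence.* Set $\delta=e^{-\gamma/(2\epsilon)}$. We claim that

$$\|\mathcal M_\epsilon(s)-\mathcal M_0(s)\|_{\mathcal L(X)}\to0\qquad(\epsilon\to0),\tag{4.11}$$

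locally uniformly in $s$. By (4.5), $a\le8\epsilon g'(\operatorname{dist}(t,\mathbf Z))$, so $[\![a]\!]\le16\epsilon$.

Put $\nu(r)=\epsilon(\delta^2+r^2)^{-1/2}$ and $\nu_0=\nu1_{(-\epsilon,\epsilon)}$. Since $\int_{-h}^h\nu=2\epsilon\operatorname{arsinh}(h/\delta)$, both $\int\nu_0$ and $\int_{-1/2}^{1/2}\nu$ tend to $\gamma$. Lemma 4.1 gives $b=(1+O(\epsilon))\,\nu(t-[x])$ uniformly. Using also $\nu(r)\le\epsilon/|r|$, we get

$$[\![\,b-\nu_0(t-[x])\,]\!]\le C\epsilon\log(1/\epsilon).$$

By (4.10), $\mathcal M_\epsilon(s)$ therefore differs by $o(1)$ in $\mathcal L(X)$ from the operator

$$\phi\mapsto\phi+\mathcal K_0\big(\nu_0(t-[x])\phi\big)=\phi+\int\nu_0(r)\,\mathcal T_r(s)\phi\,dr .$$

Let $\psi=(\mathcal T_r(s)-\mathcal T_0(s))\phi$. By (4.9) and the Hölder continuity of $\phi$ in $t$,

$$\|\psi\|_\infty+\|\psi_x\|_\infty\le C|r|^{1/2}\|\phi\|_X .$$

Moreover $\psi$ is Lipschitz in $t$ with constant $C\|\phi\|_X$. Interpolating between this bound and the bound for $\|\psi\|_\infty$, we obtain $\|\psi\|_X\le C|r|^{1/4}\|\phi\|_X$. This proves (4.11).

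*Step 4: conclusion.* By (F2), there is a closed disc $U\subset\{\operatorname{Re}s>0\}$ about $s_0$ such that $\mathcal M_0$ is invertible on $\partial U$. By (4.11), for small $\epsilon$ the operators $\mathcal M_\epsilon(s)$ are Fredholm of index zero on $U$ and have uniformly bounded inverses on $\partial U$.

Suppose that they were invertible throughout $U$ for a sequence $\epsilon\to0$. The maximum principle would then bound $\mathcal M_\epsilon(s_0)^{-1}$ uniformly, and (4.11) would make $\mathcal M_0(s_0)$ injective. This is false. Hence we can fix a small $\epsilon$, a point $s\in U$, and a nonzero $\phi\in\ker\mathcal M_\epsilon(s)$.

The bounds for $\zeta$ and $\zeta_x$ in (4.8) follow from $\phi\in X$. Since $a$ and $b$ are now fixed bounded functions, the formula

$$\zeta_t(t)=\int_{-\infty}^te^{-(t-r)}\big(\partial_x\Gamma_{t-r}*(a\zeta_x)(r)-\Gamma_{t-r}*(b\zeta)(r)\big)\,dr$$

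gives the bound for $\zeta_t$. Finally, $\zeta_t$ solves a heat equation with right side $F_0+\partial_xF_1$, where $F_0,F_1\in L^\infty_{\rm loc}$. Interior $L^2$ regularity gives $\zeta_{tx}\in L^2_{\rm loc}$. ∎

### 4.3 Case of a bounded domain

The numbers $\epsilon,\delta,\Lambda,\sigma$ are now absolute constants. Put $Z=\operatorname{Re}\zeta(t,x_1)\cos x_2$. After multiplying $\zeta$ by a complex number and translating both $Y$ and $Z$ in time, we may assume that $\operatorname{Re}\zeta(0,\cdot)\not\equiv0$. Then $|\nabla Z(0)|_*>0$, and (4.6) and (4.8) remain valid.

**Theorem 4.1** *Let $n\ge2$. There are $c,C>0$, depending only on $n$, with the following property. Let $p\in H$ vanish on a ball $B(x_0,\rho)\subset\Omega$, and assume that*

$$N\ge C,\qquad C\mu N\le\min\{T,\rho\},\qquad \|p\|_H^2\le\mu^ne^{c\rho/\mu}.\tag{4.12}$$

*Then there are distinct $p_1,p_2\in H$, equal to $p$ outside $B(x_0,C\mu N)$, such that*

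$$\|p_i-p\|_H^2\le C\mu^nN^{n+2}\quad(i=1,2),\qquad \|S_\mu p_1-S_\mu p_2\|_E\ge e^N\|p_1-p_2\|_H .\tag{4.13}$$

*Proof.* We work with (2.5) on $D=(\Omega-x_0)/\ell$. With $\kappa$ from Lemma 2.1, put

$$M=2N/\sigma,\qquad R=8\kappa M,\qquad \eta=e^{-\kappa M}.$$

For $C$ large, (4.12) ensures that $2R\ell\le\rho$ and $\Lambda\mu M\le T$. We shift the initial time to $-M$ and work on $[-M,0]$. Let $\hat p$ be the initial values that correspond to $p$ under (2.6).

Choose $\chi\in C_c^\infty(B_{2R})$ with $\chi=1$ on $B_R$ and $|\nabla^i\chi|\le CR^{-i}$ for $i\le2$. For $\theta\in\{0,\eta\}$ put $U_\theta=Y+\theta Z$. Let $y_\theta$ be the weak solution of $\mathcal N(y_\theta)=0$ on $D$ with

$$(y_\theta,y_\theta')(-M)=\hat p+\chi\,(U_\theta,U_\theta')(-M).\tag{4.14}$$

We show that $y_\theta$ stays close to $\chi U_\theta$ near the origin. The function $Z$ solves the linearized equation, and $|\nabla Z|\le C$ for $t\le0$. Taylor's formula therefore gives $\mathcal N(U_\theta)=\operatorname{div}r_\theta$ with $|r_\theta|\le C\eta^2$. Next, for $U=U_\theta$,

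$$\mathcal N(\chi U)=\chi\mathcal N(U)+U'\Delta\chi-\Lambda\nabla\chi\cdot G(\nabla U)+\operatorname{div}\big(\Lambda\chi G(\nabla U)-\Lambda G(\nabla(\chi U))-2U'\nabla\chi\big).$$

Here $|G|\le1$, and $|U'|\le CR$ on $[-M,0]\times B_{2R}$ by (4.6) and (4.8). Hence

$$\mathcal N(\chi U_\theta)=F_0+\operatorname{div}F_1,\qquad |F_0|+|F_1|\le C\big(\eta^2+1_{\{|x|\ge R\}}\big).\tag{4.15}$$

Since $\nabla U_\theta'\in L^2_{\rm loc}$, the function $\chi U_\theta$ belongs to the class $W(-M,0)$ on $D$.

The difference $d_\theta=\chi U_\theta-y_\theta$ satisfies the equation of Lemma 2.1, with the right side (4.15) and the initial values $-\hat p$. These vanish for $|x|<\rho/\ell$. If $c\le1/(2\sqrt\Lambda)$, then (4.12) gives

$$e_*(-M)\le Ce^{-\rho/\ell}\mu^{-n}\|p\|_H^2\le Ce^{-\rho/(2\ell)}\le Ce^{-R}.$$

Also $\int_{|x|\ge R}e^{-|x|}dx\le Ce^{-R/2}=C\eta^4$. Lemma 2.1 now yields

$$|\nabla d_\theta(0)|_*^2\le CMe^{\kappa M}\eta^4=CM\eta^3 .$$

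As $N\to\infty$, we have $M\eta\to0$ and $|\nabla(\chi Z)(0)|_*\to|\nabla Z(0)|_*>0$. For large $N$, therefore,

$$|\nabla(y_\eta-y_0)(0)|_2\ge\eta\,|\nabla(\chi Z)(0)|_*-C(M\eta^3)^{1/2}\ge c_1\eta,\tag{4.16}$$

with $c_1>0$ depending only on $n$.

By (4.8), the two initial values in (4.14) differ by at most $C\eta R^{n/2}e^{-\sigma M}$ in the energy norm. They are distinct by (4.16) and uniqueness. Let $p_1,p_2$ be their images under (2.6). Then

$$\frac{\|S_\mu p_1-S_\mu p_2\|_E}{\|p_1-p_2\|_H}\ge C^{-1}N^{-n/2}e^{2N}\ge e^N$$

for large $N$. Finally, $|\nabla(\chi U_\theta)|+|\chi U_\theta'|\le CR$ on $B_{2R}$ at time $-M$, which gives the first inequality in (4.13). ∎

For $\mathcal O\subset H$, let $\operatorname{Lip}(S_\mu;\mathcal O)$ be the best Lipschitz constant of $S_\mu$ on $\mathcal O$, from $\|\cdot\|_H$ to $\|\cdot\|_E$.

**Theorem 4.2** *Let $n\ge2$ and $f=0$.*

(i) *There is $c>0$, depending only on $n$, such that if $\Omega$ contains a ball of radius $\rho$ and $\mu\le c\min\{T,\rho\}$, then*

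$$\exp\Big(\frac{c\min\{T,\rho\}}\mu\Big)\le\operatorname{Lip}(S_\mu;H)\le\sqrt2\,\exp\Big(\frac T{4\mu}\Big).$$

(ii) *Fix $\Omega$ and $T$. For every nonempty open set $\mathcal O\subset H$ there is $c_{\mathcal O}>0$ such that, for all small $\mu$,*

$$\operatorname{Lip}(S_\mu;\mathcal O)\ge\exp\big(c_{\mathcal O}\,\mu^{-n/(n+2)}\big).$$

(iii) *Fix $\Omega$ and $T$. For every $p$ in a residual subset of $H$ and every $\alpha<n/(n+2)$, there are arbitrarily small $\mu$ with $L_\mu(p)>\exp(\mu^{-\alpha})$.*

*Proof.* For (i), apply Theorem 4.1 with $p=0$ and $N=\min\{T,\rho\}/(C\mu)$, and use (2.4).

The pairs $p\in C_c^\infty(\Omega)^2$ are dense in $H$. Each of them vanishes on some ball in $\Omega$ and satisfies the last condition of (4.12) for small $\mu$. For (ii), choose such a $p$ in $\mathcal O$ and take $N=c_{\mathcal O}\mu^{-n/(n+2)}$. Then $N\to\infty$ and $\mu N\to0$, so Theorem 4.1 applies for small $\mu$. By (4.13), $p_1,p_2\in\mathcal O$ if $c_{\mathcal O}$ is small.

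For (iii), take $N_\mu=\mu^{-n/(n+2)}/\log(1/\mu)$, so that $p_1\to p$ as $\mu\to0$. The open sets $\bigcup_{\mu<1/k}\{L_\mu>\frac12e^{N_\mu}\}$, $k\ge2$, are therefore dense. Their intersection has the required property. ∎

**Remark 4.1** For fixed $\Omega$ and $T$, Theorems 3.2(i) and 4.2(i) show that the logarithms of the best constants have the exact order $1/\mu$. The initial values used in Theorem 4.2(i) have slopes and velocities of size $O(1/\mu)$. On bounded open subsets of $H$, a gap remains between the exponent $n/(n+2)$ of Theorem 4.2(ii) and the exponent $1$ of (2.4). The construction needs a transverse direction, and we do not know whether the unforced equation is exponentially sensitive when $n=1$.
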